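# Replicability of Noisy SGD in Unbounded Non-convex Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Dadi & Cevher (2025) study the KL divergence between two runs of Stochastic Gradient Langevin Dynamics (SGLD) on independent datasets. We ask whether two such runs can return *the same weights* when they share only a random seed. With the usual additive noise they cannot: on an explicit smooth dissipative loss, the runs stay a constant distance apart however large the datasets are. We then generate the Gaussian noise by rounding to a random grid, which leaves the law of each trajectory unchanged. For every smooth dissipative loss, with $n$ samples, batch size $B$ and step size $\eta$, the outputs can be made to coincide except with probability $O(n^{-1/2}+\sqrt{\eta/B})$. The constant depends on neither the number of iterations nor the step size, and no way of generating the noise achieves a better rate.

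## 1. Introduction

A stable algorithm behaves in nearly the same way on any two samples from one distribution. Dadi & Cevher (2025) study this property for SGLD by placing two runs side by side, on independent datasets, and seeking bounds on the divergence between their laws that do not grow with time.

Closeness of laws cannot be checked by comparing two trained models. The property that can be checked is *replicability* (Impagliazzo et al., 2022): given a common seed, the two runs return the same point with high probability. This leads to our question.

*Can two SGLD runs on independent datasets, which share a seed but never communicate, return the same weights however long they are run?*

There are two obstacles. First, the runs cannot agree forever, because a long trajectory reveals its drift. They will separate, and must then meet again without either knowing where the other is. Second, a single full-batch step separates them with probability of order $\sqrt{\eta/n}$. A union bound over $K$ steps therefore diverges as $\eta\to0$, even when the training time $\eta K$ is fixed.

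**Contributions:**

- We implement the noise of each step by rounding. The runs then differ at any given iteration with probability $O(n^{-1/2}+B^{-1/2})$, uniformly in time and step size (Theorem 5.1).
- For small batches we round forecasts of the trajectory on geometrically shrinking time scales. This gives the rate $O(n^{-1/2}+\sqrt{\eta/B})$ with at most three times as many gradients (Theorem 5.2). The rate is optimal (Theorem 5.3).
- We show that sharing additive noise fails for a weight-decayed product of cosines in dimension eight. The runs are then more than distance one apart at almost all iterations (Theorem 6.1).

## 2. Setup

### 2.1. Notation

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The letters $C,c$ denote positive absolute constants. The constant $C_A$ depends only on the number $A$ defined below. All three may change from line to line.

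### 2.2. SGLD on dissipative losses

Let $\mathcal D=(Z_1,\dots,Z_n)$ be an i.i.d. sample and $F_n=\frac1n\sum_i f(\cdot,Z_i)$. The gradient $g_k$ is the average of $\nabla f(\cdot,Z_i)$ over $B$ fresh i.i.d. uniform indices. The value $B=\infty$ means $g_k=\nabla F_n$. The iterates are
$$X_{k+1}=X_k-\eta g_k(X_k)+\sqrt{2\eta/\beta}\,N_k,\tag{SGLD}$$
with $X_0\sim\mathcal N(0,v_0I_d)$ and $0\le v_0\le1/(\beta m)$.

**Assumption 2.1 (Smoothness and dissipativity).** Each $\nabla f(\cdot,z)$ is $L$-Lipschitz and satisfies $\langle x,\nabla f(x,z)\rangle\ge m|x|^2-b$, where $m>0$ and $b\ge0$. The step size satisfies $\eta\le m/(20L^2)$.

This assumption is in force throughout. We set
$$\kappa=L/m\ge1,\qquad A=\kappa(d+\beta b),\qquad h=\eta L.$$

### 2.3. Noise generators

**Definition 2.2.** A *noise generator* computes $(N_k)$ from a seed and from anything available to its own run. Conditionally on the dataset, the batches and $X_0$, the $N_k$ must be i.i.d. $\mathcal N(0,I_d)$. A generator is *memoryless* if $X_{k+1}=\Psi_k(X_k-\eta g_k(X_k))$, where the random maps $\Psi_k$ are drawn afresh at each step, independently of everything else.

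Every generator thus produces exactly the trajectory law of SGLD. A second run, marked with primes, uses a dataset $\mathcal D'$ and the same seed, batch indices and $X_0$. Unless stated otherwise, $\mathcal D'$ is an independent copy of $\mathcal D$.

## 3. Related Work

Bun et al. (2023) and Kalavasis et al. (2023) turn closeness in total variation into replicability by correlated sampling. This requires access to the output distribution that gradient evaluations do not directly provide. Ahn et al. (2022) bound the distance between runs of convex optimization methods; see also arXiv:2612.30234. We know of no earlier gradient-based, communication-free implementation of non-convex SGLD whose probability of exact agreement stays high as the number of steps grows.

The closest quantitative results are the sticky couplings of Eberle & Zimmer (2019) and Durmus et al. (2024). They keep two chains with different drifts equal with high probability, uniformly in time and with dimension-free constants. However, the noise of one chain is computed from the positions of both, and the drift must contract at large distances. We need neither condition, at the price of dimension-dependent constants.

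| Method | No communication | Gradients suffice | Disagreement at step $K$ |
|---|---|---|---|
| Correlated sampling of $X_K$ | ✓ | ✗ | at most twice the total variation |
| Sticky coupling | ✗ | ✓ | uniform in $K$ |
| Rounding with a union bound | ✓ | ✓ | $K\sqrt\eta\,(n^{-1/2}+B^{-1/2})$ |
| Theorem 5.1 | ✓ | ✓ | $n^{-1/2}+B^{-1/2}$ |
| Theorem 5.2 | ✓ | ✓ | $n^{-1/2}+\sqrt{\eta/B}$ |

*Table 1. Dependence on $K,n,B,\eta$, with the other parameters fixed.*

Several of our tools are borrowed. The rounding map is a layered multishift coupler (Wilson, 2000), which Hegazy et al. (2024) use for compression, including within Langevin algorithms. Concave functions of an $\ell_1$ distance appear in Eberle (2016), and the weighted distance of Section 4 follows Hairer & Mattingly (2011). Spreading a shift over many steps is the idea behind Feldman et al. (2018).

Flandoli et al. (2017) give conditions under which common additive noise does synchronize a gradient system. Our counterexample imitates isotropic potential Brownian flows, which are unstable in high dimension (Le Jan, 1985; Baxendale & Harris, 1986). Its proof uses the standard perturbed test function method.

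We do not use the uniform log-Sobolev theorem of Dadi & Cevher (2025). Its stated range $31/(32m)<\eta\le m/(2L^2)$ is empty, since $m\le L$.

## 4. Analysis template

We divide time into epochs. During an epoch, equal runs may split and unequal runs may merge. The template balances these two events. Its proofs are in Appendix A.

We rescale $x$ by $\sqrt{\beta L}$ and $f$ by $\beta$. The update becomes
$$X_{k+1}=X_k-hg_k(X_k)+\sqrt{2h}\,N_k,$$
where $g_k$ is $1$-Lipschitz, $\langle x,g_k(x)\rangle\ge|x|^2/\kappa-\beta b$, and $h\le1/(20\kappa)$. We describe both generators in these units. Put
$$v(x)=\sqrt{A+|x|^2},\qquad V(x,x')=v(x)+v(x'),\qquad e_k=g_k-g_k',\qquad \bar e=\nabla F_n-\nabla F_n'.$$

**Lemma 4.1 (Moments and sensitivity).** For all datasets and batches, $|g_k|\le\sqrt2\,v$ and
$$\mathbb E[v(X_{k+1})\mid X_k]\le\Big(1-\frac h{2\kappa}\Big)v(X_k)+\frac{2h}\kappa\sqrt A,\qquad \mathbb E[v(X_k)^4\mid X_0]\le Cv(X_0)^4.$$
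In particular, $\mathbb Ev(X_k)^4\le CA^2$. Moreover, $\mathcal E:=\sup_x\sqrt A\,|\bar e(x)|/v(x)^2$ satisfies $\mathbb E\mathcal E\le C\sqrt{d/n}$.

### 4.1. Gaussian noise by rounding

For each coordinate $i$, independently, let $\chi_i$ be the length of a standard Gaussian vector in $\mathbb R^3$, and let $\omega_i$ be an independent uniform variable on $[0,1)$. Given $\sigma>0$, set $W_i=2\sigma\chi_i$. The *rounding map at scale $\sigma$* is
$$\Phi(y)_i=\text{the point of }W_i(\omega_i+\mathbb Z)\text{ nearest to }y_i.$$

**Lemma 4.2 (Rounding).** Fix $y,y'\in\mathbb R^d$ and let $u=y-y'$.

1. $\Phi(y)\sim\mathcal N(y,\sigma^2I_d)$.
2. Given $W$, the distance $|\Phi(y)_i-\Phi(y')_i|$ has mean $|u_i|$ and is one of the two multiples of $W_i$ adjacent to $|u_i|$. It is nonzero with probability $\min(1,|u_i|/W_i)$.
3. $\mathbb P(\Phi(y)=\Phi(y'))\ge\exp\big(-|u|_1/(2\sigma)-|u|^2/(8\sigma^2)\big)$.

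### 4.2. Combining splitting and merging

Consider a generator that works in epochs of $w$ steps, the last of which may be shorter. Each epoch uses fresh randomness and depends on the past only through its starting point.

**Theorem 4.3 (Regeneration).** Fix the two datasets. Suppose that, for some $\delta\ge0$ and $p\in(0,1]$:

- **(S)** An epoch of any length $w'\le w$ started at $(x,x)$ satisfies $\mathbb E[\mathbf 1\{X_{w'}\ne X'_{w'}\}V(X_{w'},X'_{w'})]\le\delta\,v(x)^3$.
- **(M)** A full epoch started at $(x,x')$ with $V(x,x')\le32\sqrt A$ satisfies $\mathbb P(X_w=X_w')\ge p-\delta$.

Then, with $\gamma=1-(1-h/(2\kappa))^w$, every horizon $K$ satisfies
$$\mathbb P(X_K\ne X_K')\le CA^{3/2}\delta/(\gamma p).$$

It remains to verify (S) and (M) with constants that do not deteriorate as $h\to0$.

## 5. Replicability under dissipativity

### 5.1. Rounding at every step

The first generator is memoryless and costs $O(d)$ operations per step. It uses independent rounding maps at scale $\sqrt{2h}$:
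$$X_{k+1}=\Phi_k\big(X_k-hg_k(X_k)\big).\tag{1}$$

**Theorem 5.1 (Agreement at all times).** Under (1),
$$\sup_{k\ge0}\mathbb P(X_k\ne X_k')\le C_A\big(n^{-1/2}+B^{-1/2}\big).$$
If instead $\mathcal D$ and $\mathcal D'$ are fixed and differ in one sample, the supremum is at most $C_A/n$ for every batch size.

The proof is in Appendix B. Two full-batch runs therefore agree, in expectation, on all but a fraction $C_A/\sqrt n$ of their iterations. The second statement also bounds by $C_A/n$ the expected generalization gap of any test loss with values in $[0,1]$.

### 5.2. Rounding forecasts

Generator (1) rounds each minibatch error separately, so these errors have no chance to cancel. The second generator lets them cancel before rounding.

Epochs have length $w_*=\lfloor1/(10h)\rfloor$, and the last one is shortened to end at $K$. In an epoch of length $w$, number the steps $0,\dots,w-1$ and put
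$$r_j=\lfloor w/2^j\rfloor,\qquad t_j=w-r_j,\qquad \ell_j=r_j-r_{j+1}.$$
Let $J$ be the index with $r_J=1$. For $j=0,\dots,J$, do the following.

1. Forecast the end of the epoch by $y_j=X_{t_j}-h\sum_{k=t_j}^{w-1}g_k(X_{t_j})$.
2. Draw a rounding map $\Phi_j$ at scale $\sigma_j=\sqrt{2h\ell_j}$, and set $\xi_j=\Phi_j(y_j)-y_j$.
3. Run the steps $t_j\le k<t_{j+1}$ with noise increments $\xi_j/\ell_j+\sqrt{2h}\,(\zeta_k-\bar\zeta_j)$. Here the $\zeta_k$ are standard Gaussians from the seed, and $\bar\zeta_j$ is their average over this block.

Condition on the batches and the earlier blocks. Then $\xi_j\sim\mathcal N(0,2h\ell_jI_d)$ is independent of the $\zeta_k$, so the increments are i.i.d. $\mathcal N(0,2hI_d)$. Hence this is a noise generator. The forecasts use at most $\sum_jr_j\le2w$ extra minibatch gradients. The last block has one step, so $X_w=\Phi_J(y_J)$.

**Theorem 5.2 (Optimal rate).** With the forecast generator, every $K$ satisfies
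$$\mathbb P(X_K\ne X_K')\le C\sqrt{dA}\;\min\{1+\eta LK,\;e^{CA}\}\left(\sqrt{\frac dn}+\sqrt{\frac{\eta L}B}\right).$$

The proof is in Appendix C. The bound applies at the end of every epoch of a single run.

### 5.3. Lower bounds

**Theorem 5.3.** Let $d=\beta=1$, $X_0=0$ and $f(x,z)=(x-z)^2/2$, with $Z$ uniform on $\{\pm1\}$.

1. For every generator and $\eta K\ge1$, we have $\mathbb P(X_K\ne X_K')\ge c\big(n^{-1/2}+\sqrt{\eta/B}\big)$.
2. For every memoryless generator and $B<\infty$, we have $\sup_k\mathbb P(X_k\ne X_k')\ge c/\sqrt{B\log(2B)}$.

Thus Theorem 5.2 is optimal in $n$, $B$ and $\eta$. Theorem 5.1 is optimal among memoryless generators up to a factor $\sqrt{\log(2B)}$. The proof is in Appendix D.

### 5.4. A corollary under isoperimetry

When the Gibbs measure mixes quickly, the exponential constant is never needed.

**Corollary 5.4 (Replicable sampling).** Let $B=\infty$. Suppose that, for every dataset, $\pi\propto e^{-\beta F_n}$ satisfies the log-Sobolev inequality with constant $c_\pi$, and $D_{\rm KL}(X_0\|\pi)\le d_{\rm init}$. For every $0<\varepsilon\le d_{\rm init}$ there are $\eta$ and $K$ such that $D_{\rm KL}(X_K\|\pi)\le\varepsilon$ and
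$$\mathbb P(X_K\ne X_K')\le Cd\sqrt{A/n}\,\big(1+\beta Lc_\pi\log(2d_{\rm init}/\varepsilon)\big).$$

*Proof.* Put $\bar c=\beta Lc_\pi$. For $h\le1/(4\bar c)$, Theorem 1 of Vempala & Wibisono (2019) gives $D_{\rm KL}(X_K\|\pi)\le e^{-hK/\bar c}d_{\rm init}+8hd\bar c$. Take $h$ small enough and $K=\lceil(\bar c/h)\log(2d_{\rm init}/\varepsilon)\rceil$, and apply Theorem 5.2. ∎

## 6. With a common seed but without rounding

For strongly convex losses, adding the same Gaussian vector to both runs keeps them close. One might hope for the same under dissipativity, and round only once at the end. This fails.

**Theorem 6.1 (Additive noise does not replicate).** Let $d=8$, $\beta=1$, $B=\infty$ and $X_0=0$. Let $Z$ be uniform on $[1,2]$ and
$$f(x,z)=az\prod_{i=1}^8\cos x_i+\frac{a^4}2|x|^2.$$
Suppose both runs add the same vectors $N_k$. If $a>0$ is below an absolute constant and $\eta\le a^3$, then for every $n$ and every $K$ with $\eta K\ge a^{-3}\log(2n/a)$,
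$$\frac1K\sum_{k<K}\mathbb P(|X_k-X_k'|\le1)\le Ca.$$

This loss satisfies Assumption 2.1 with $L=O(a)$ and $m=a^4/2$. On the same problem, Theorem 5.1 makes the runs *equal* with probability tending to one as $n\to\infty$. The proof is in Appendix E.

## 7. Conclusion

Whether SGLD is replicable depends on how its noise is generated, although its law does not. Additive noise can fail at every sample size, while rounding attains the optimal rate at every horizon. Our time-uniform constants grow at least exponentially with the dimension. We do not know whether a log-Sobolev inequality allows polynomial constants at all horizons.

## A. Analysis template proofs

**Proof of Lemma 4.1.** Each $f(\cdot,z)$ is coercive, so it has a stationary point. By dissipativity, that point has norm at most $\sqrt{\kappa\beta b}$. Hence $|g_k(x)|\le|x|+\sqrt{\kappa\beta b}\le\sqrt2\,v(x)$.

Put $\gamma_0=h/\kappa$, and let $X^+$ be the iterate following $x$. Expanding the square, as in Lemma 5.4 of Dadi & Cevher (2025), gives
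$$q:=\mathbb E|X^+|^2=|x-hg_k(x)|^2+2hd\le(1-\gamma_0)|x|^2+3\gamma_0A.$$
By Jensen's inequality,
$$\mathbb Ev(X^+)\le\sqrt{v^2+\gamma_0(4A-v^2)}\le(1-\gamma_0/2)v+2\gamma_0\sqrt A.$$
Since $\kappa\le A$, we also have $\mathbb E|X^+|^4\le q^2+8hq\le(1-\gamma_0/2)|x|^4+C\gamma_0A^2$. Iterating gives the fourth moment bound.

For $r\ge\sqrt A$, consider the process $\langle\theta,\bar e(x)\rangle$ on $\{|x|\le r,\ |\theta|\le1\}$. It vanishes at $\theta=0$. By Hoeffding's inequality, its increments are sub-Gaussian for the metric $C(|x-x'|+r|\theta-\theta'|)/\sqrt n$. Dudley's entropy bound gives $\mathbb E\sup_{|x|\le r}|\bar e(x)|\le Cr\sqrt{d/n}$. Summing over the shells with outer radii $r=2^j\sqrt A$ yields $\mathbb E\mathcal E\le C\sqrt{d/n}\sum_{j\ge0}2^{-j}$. ∎

**Proof of Lemma 4.2.** By independence it suffices to treat one coordinate. Given $\chi$, the error $\Phi(y)-y$ is uniform on $[-\sigma\chi,\sigma\chi]$. A coordinate of a uniform point on the unit sphere of $\mathbb R^3$ is uniform on $[-1,1]$. This proves part 1.

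Given $W$, the number of cell boundaries between $y$ and $y'$ is $\lfloor|u|/W\rfloor$ or $\lceil|u|/W\rceil$, and its mean is $|u|/W$. This proves part 2.

For part 3, put $t=|u|/(2\sigma)$ and let $N$ be a standard Gaussian. Then
$$\mathbb P(\Phi(y)=\Phi(y'))=\sqrt{\tfrac2\pi}\int_t^\infty(r^2-tr)e^{-r^2/2}\,dr=\mathbb P(|N|>t)=e^{-t^2/2}\,\mathbb Ee^{-t|N|}\ge e^{-t^2/2-t}.\qquad∎$$

**Proof of Theorem 4.3.** Over a full epoch, Lemma 4.1 gives $\mathbb EV^+\le(1-\gamma)V+8\gamma\sqrt A$. Let $H=\mathbf 1\{x\ne x'\}(1+c_1V)$ with $c_1=p/(16\sqrt A)$. There are three cases.

- If $x=x'$, then (S) gives $\mathbb EH^+\le2\delta v(x)^3$.
- If $x\ne x'$ and $V\le32\sqrt A$, then (M) gives $\mathbb EH^+\le1-p/2+\delta+(1-\gamma)c_1V$.
- If $x\ne x'$ and $V>32\sqrt A$, then $c_1V\ge2p$. Hence $\mathbb EH^+\le1+(1-\frac34\gamma)c_1V\le1-\gamma p/2+(1-\gamma/2)c_1V$.

In all cases, $\mathbb EH^+\le(1-\gamma p/2)H+2\delta v(x)^3$. Initially $H=0$, and $\mathbb Ev(X_k)^3\le CA^{3/2}$. So $\mathbb EH\le CA^{3/2}\delta/(\gamma p)$ after every full epoch. By (S), a final short epoch adds at most $CA^{3/2}\delta$ to the probability of disagreement. ∎

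## B. Rounding at every step

Rounding preserves the mean $\ell_1$ distance between two points. We first show that it strictly decreases the mean of a concave function of that distance.

**Lemma B.1.** There is an absolute constant $c_0\in(0,\frac12]$ with the following property. Let $\Lambda\ge1$ and $\lambda>0$, and put $s=|y-y'|_1$ and $r^+=|\Phi(y)-\Phi(y')|_1$. If $\lambda s\le2\Lambda$, then
$$\mathbb Ee^{-\lambda r^+}\ge e^{-(1-\theta(\lambda))\lambda s},\qquad\text{where }\ \theta(\lambda)=\frac{c_0}\Lambda\min(1,\lambda^2\sigma^2).$$

*Proof.* By independence we may take $d=1$. The function $-\lambda^{-1}\log\mathbb Ee^{-\lambda r^+}$ is nonincreasing in $\lambda$, so we may also assume $\lambda\sigma\le1$. We claim that
$$\mathbb E\min\{(r^+-s)^2,\sigma^2\}\ge c\,\sigma\min(s,\sigma).$$

Suppose $s\le\sigma$. Given $W\in[2\sigma,4\sigma]$, we have $r^+=W\ge s+\sigma$ with probability at least $s/(4\sigma)$. This gives the claim.

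Suppose $s>\sigma$. The ratio $s/W$ has density at least $c\sigma/s$ on $[s/\sigma,2s/\sigma]$. At least a quarter of this interval lies at distance $1/4$ or more from $\mathbb Z$. On that set, $|r^+-s|\ge W/4\ge\sigma/8$. This again gives the claim.

Now use $\mathbb Er^+=s$ and $e^{-t}-1+t\ge\frac13\min(t^2,1)$. They give
$$\log\mathbb Ee^{-\lambda(r^+-s)}\ge c\lambda^2\sigma\min(s,\sigma)\ge c\,\lambda s\cdot\frac{\lambda^2\sigma^2}{2\Lambda}.\qquad∎$$

**Proof of Theorem 5.1.** Fix the datasets, and suppose that $\mathbb E|e_k(x)|\le\delta_1v(x)^2$ for all $x$. By Lemma 4.1 we may take $\delta_1=\mathcal E+3/\sqrt B$ in general, and $\delta_1=3/n$ for adjacent datasets. It therefore suffices to verify (S) and (M) with $\delta=C_A\delta_1$ and $\gamma p\ge1/C_A$.

Let $\sigma=\sqrt{2h}$ and $\Lambda=C_1d^{3/2}A$, where $C_1$ is a large absolute constant. We first assume $h\le h_0$, where $h_0$ is sufficiently small in terms of $A$, and take $w=\lfloor1/(10h)\rfloor$.

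*Step 1: test functions.* Define
$$\psi_\lambda(r)=\min\Big\{1,\frac{1-e^{-\lambda r}}{1-e^{-\Lambda}}\Big\},\qquad\psi_\infty(r)=\mathbf 1\{r>0\}.$$
For finite $\lambda$, this function is $2\lambda$-Lipschitz, is nondecreasing in $\lambda r$, and equals $1$ when $\lambda r\ge\Lambda$. Lemma B.1 and Lemma 4.2(3) give, respectively,
$$\mathbb E\psi_\lambda(r^+)\le\psi_{(1-\theta(\lambda))\lambda}(s),\qquad\mathbb E\psi_\infty(r^+)\le\psi_{\sqrt\Lambda/\sigma}(s).\tag{2}$$
Both inequalities need checking only when the right side is below $1$.

Put $\lambda_*=(\Lambda\sqrt d/c_0)^{1/2}$, and take $h_0$ so small that $\lambda_*\sigma\le1$. Then $\theta(\lambda)\ge2h\sqrt d$ for all $\lambda\ge\lambda_*$. Define
$$\lambda_0=\infty,\qquad\lambda_1=2\sqrt\Lambda/\sigma,\qquad\lambda_{j+1}=\max\{\lambda_*,(1-\theta(\lambda_j)/2)\lambda_j\}.$$
After a number $j_0$ of steps bounded in terms of $\Lambda$ alone, we have $\lambda_j\sigma\le1$. From then on, $\lambda_j^{-2}$ grows by at least $2c_0h/\Lambda$ per step until $\lambda_j$ reaches $\lambda_*$. So for $j>j_0$,
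$$\lambda_j\le\max\Big\{\lambda_*,\sqrt{\Lambda/(2c_0h(j-j_0))}\Big\}.$$
Taking $h_0$ so small that $w\ge2j_0$, we obtain
$$h\sum_{j=1}^w\lambda_j\le C_A,\qquad\lambda_w\le C(\Lambda\sqrt d)^{1/2}.\tag{3}$$

*Step 2: merging.* Fix $w'\le w$. Let $r_k=|X_k-X_k'|_1$ and $P_k=\psi_{\lambda_{w'-k}}(r_k)$. Let $\mathcal F_k$ contain everything drawn before $\Phi_k$, including the $k$th batch. The $\ell_1$ distance after the gradient step satisfies
$$s_k\le(1+h\sqrt d)\,r_k+h\sqrt d\,|e_k(X_k)|.$$
Since $(1+h\sqrt d)(1-\theta(\lambda_j))\le1-\theta(\lambda_j)/2$, inequality (2) gives
$$\mathbb E[P_{k+1}\mid\mathcal F_k]\le P_k+2h\sqrt d\,\lambda_{w'-k}|e_k(X_k)|.\tag{4}$$
Summing over $k$ and using (3),
$$\mathbb P(r_{w'}>0)\le\psi_{\lambda_{w'}}(r_0)+C_A\delta_1v(x)^2.\tag{5}$$
If $V(x,x')\le32\sqrt A$, then $r_0\le32\sqrt{dA}$. For $C_1$ large, (3) gives $\lambda_wr_0\le\Lambda/2$. Thus (M) holds with $p=e^{-\Lambda/2}-e^{-\Lambda}$.

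*Step 3: splitting.* Let $x=x'$ and $V_k=V(X_k,X_k')$. We must insert the weight $V$ into (5). Since $v$ is $1$-Lipschitz, rounding changes $V$ by at most $|W|$. Hence
$$|V_{k+1}-\mathbb E[V_{k+1}\mid\mathcal F_k]|\le|W|+\mathbb E|W|.$$
Given $\mathcal F_k$ and $W$, Lemma 4.2(2) gives
$$\mathbb E|r_{k+1}-s_k|\le\min(2s_k,|W|_1),\qquad\mathbb P(r_{k+1}>0)\le\min\Big(1,s_k\sum_iW_i^{-1}\Big).$$
Use the first bound with the Lipschitz property of $\psi_\lambda$ when $k+1<w'$, and the second when $k+1=w'$. In both cases,
$$\operatorname{Cov}(P_{k+1},V_{k+1}\mid\mathcal F_k)\le C_A\lambda_{w'-k}\,\sigma\min(s_k,\sigma)\le C_Ah\lambda_{w'-k}\,\mathbb P(r_{k+1}>0\mid\mathcal F_k).$$
The last inequality applies Lemma 4.2(2) to a coordinate in which the distance is at least $s_k/d$.

Also $\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+2h)V_k$. Combine these bounds with (4), with (5) for the length $k+1$, and with Lemma 4.1. The result is
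$$\mathbb E[P_{k+1}V_{k+1}]\le(1+2h)\,\mathbb E[P_kV_k]+C_Ah\lambda_{w'-k}\,\delta_1v(x)^3.$$
Since $P_0=0$, summation and (3) prove (S). Here $\gamma\ge c/\kappa$.

*Step 4: the case $h>h_0$.* Take $w=1$, so that $\gamma\ge h_0/(2\kappa)$. In (M), the points to be rounded are within $C\sqrt A$ of each other, so Lemma 4.2(3) gives $p\ge1/C_A$. For (S), multiply $V_1\le Cv(x)+|W|$ by the bound $h|e_0(x)|\sum_iW_i^{-1}$ on the conditional probability of splitting, and take expectations. ∎

## C. Rounding forecasts

**Proof of Theorem 5.2.** Fix the datasets and an epoch started at $(x,x')$. Put
$$\delta_0=\mathcal E+\sqrt{h/B},\qquad\rho=v(x)^2/\sqrt A,\qquad\tau_j=hr_j.$$
We use $\tau_0\le1/10$, $\tau_j\le2^{-j}\tau_0$, $\tau_{j-1}\le3\tau_j$ and $\tau_j\le\sigma_j^2\le2\tau_j$.

*Step 1: an auxiliary run.* Let $\tilde X$ be the run on $\mathcal D'$ from $x'$ that uses $\tilde\xi_j=\Phi_j(y_j)-\tilde y_j$, where $\tilde y_j$ is its own forecast. It behaves as if every rounding agreed with that of the first run. Let
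$$u_j=y_j-\tilde y_j,\qquad E_j=\{\Phi_j(y_j)=\Phi_j(\tilde y_j)\}.$$
On $\bigcap_jE_j$ we have $X'=\tilde X$, and hence $X_w'=\Phi_J(y_J)=X_w$.

The forecasts satisfy
$$y_{j+1}=\Phi_j(y_j)-h\sum_{k=t_j}^{w-1}\big[g_k(X_{k\wedge t_{j+1}})-g_k(X_{t_j})\big].$$
The forecast $\tilde y_{j+1}$ satisfies the analogous identity with the same first term. Define
$$M_0=h\sum_{k<w}e_k(x),\qquad M_{j+1}=h\sum_{k=t_j}^{w-1}\big[e_k(X_{k\wedge t_{j+1}})-e_k(X_{t_j})\big],$$
$$M_*=\max_{t\le w}\Big|h\sum_{k<t}e_k(X_k)\Big|,\qquad Q=\max_{k\le w}|X_k-\tilde X_k|.$$
Since $g_k'$ is $1$-Lipschitz and $\tilde\xi_j-\xi_j=u_j$,
$$|u_0|\le2|x-x'|+|M_0|,\qquad|u_{j+1}|\le|M_{j+1}|+2\tau_jQ,\tag{6}$$
$$Q\le|x-x'|+M_*+\tau_0Q+\sum_j|u_j|.$$
After substituting (6), the total coefficient of $Q$ on the right is at most $5\tau_0\le1/2$. With $R=M_*+\sum_j|M_j|/\sqrt{\tau_j}$, we conclude that
$$Q\le6|x-x'|+2R,\qquad\Sigma:=\sum_j\frac{|u_j|}{\sigma_j}\le C\Big(R+\frac{|x-x'|}{\sqrt{\tau_0}}\Big).\tag{7}$$

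*Step 2: the size of $R$.* Although the generator looks ahead, the batches and the first run have the joint law of ordinary SGLD. So $\hat e_k=e_k-\bar e$ is centered and independent of $X_0,\dots,X_k$ and the earlier batches. Its contributions to $M_j$ and $M_*$ are therefore martingale sums. Moreover,
$$\|\hat e_k(y)\|_2\le Cv(y)/\sqrt B,\qquad\|\hat e_k(y)-\hat e_k(y')\|_2\le2|y-y'|/\sqrt B.$$
Lemma 4.1 gives $\|\bar e(X_k)\|_2\le C\mathcal E\rho$. For $k\ge t_j$ it gives $\|X_k-X_{t_j}\|_2\le C\sqrt{\tau_j}\,\rho$. Using $h\sqrt{r_j/B}=\sqrt{\tau_j}\sqrt{h/B}$, orthogonality and Doob's inequality, we get
$$\|M_0\|_2+\|M_*\|_2\le C\sqrt{\tau_0}\,\delta_0\rho,\qquad\|M_j\|_2\le C\tau_j\delta_0\rho\quad(j\ge1).$$
The sum over scales is geometric, so $\|R\|_2\le C\delta_0\rho$. When $x=x'$, (6) and (7) also give
$$\sum_j\|u_j\|_2/\sigma_j\le C\delta_0\rho.\tag{8}$$

*Step 3: splitting.* Let $x=x'$. By Lemma 4.2(2) and (8), the runs end the epoch apart with probability at most $C\sqrt d\,\delta_0\rho$. There are at most $1+20hK$ epochs, and $\mathbb E\rho\le C\sqrt A$ at the start of each. A union bound gives
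$$\mathbb P(X_K\ne X_K')\le C\sqrt{dA}\,(1+hK)\,\delta_0.\tag{9}$$

For (S), let $W^{(j)}$ be the vector of widths of $\Phi_j$, and put
$$\Xi=\sum_j\Big(|W^{(j)}|+\sqrt{2h}\max_{t_j\le t<t_{j+1}}\Big|\sum_{k=t_j}^t(\zeta_k-\bar\zeta_j)\Big|\Big).$$
This bounds every partial sum of the noise of either run. Since $|g_k|,|g'_k|\le\sqrt2\,v$ and $\tau_0\le1/10$, it follows that $V(X_w,X_w')\le4(v(x)+\Xi)$. Also $\|\Xi\|_{10}\le C\sqrt d\le Cv(x)$.

The variable $\Xi$ does not involve the grid offsets. Integrating out the offsets of $\Phi_j$ and applying Hölder's inequality gives
$$\mathbb E[\mathbf 1_{E_j^c}(v(x)+\Xi)]\le\sum_i\|u_{j,i}\|_2\,\|1/W_i^{(j)}\|_{5/2}\,\|v(x)+\Xi\|_{10}\le C\sqrt d\,v(x)\frac{\|u_j\|_2}{\sigma_j}.$$
Here we used $\mathbb E\chi^{-5/2}<\infty$. By (8) and $d\le A$, condition (S) holds with $\delta=C\delta_0$.

*Step 4: merging.* Let $w=w_*$, so that $\tau_0\ge1/20$, and let $V(x,x')\le32\sqrt A$. Let $p_j$ be the probability of $E_j$ given the batches and the seeds of the earlier blocks. Lemma 4.2(3) gives
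$$\prod_jp_j\ge\exp(-\sqrt d\,\Sigma-\Sigma^2).$$
By (7), this product is at least $p:=e^{-CA}$ whenever $R\le\sqrt A$.

Let $\nu$ be the number of indices $j\le J$ with $p_0\cdots p_j\ge p$. The event $\{\nu>j\}$ is determined before $\Phi_j$ is drawn. Therefore $\prod_{j<\nu}(\mathbf 1_{E_j}/p_j)$ has mean one. This product is at most $1/p$, and it vanishes unless all the $E_j$ occur or $\nu\le J$. Hence
$$p\le\mathbb P\Big(\bigcap_jE_j\Big)+\mathbb P(R>\sqrt A)\le\mathbb P(X_w=X_w')+C\delta_0.$$
This is (M).

Since $\gamma\ge c/\kappa$, Theorem 4.3 gives $\mathbb P(X_K\ne X_K')\le e^{CA}\delta_0$. Combine this with (9), and average over the datasets using Lemma 4.1. ∎

## D. Lower bounds

**Proof of Theorem 5.3.** *Part 1.* Given the data and the batches, $X_K$ and $X_K'$ are Gaussian with a common variance of at most $2$. Their means differ by $S=\sum_ic_i(Z_i-Z_i')$. Here $c_i$ is the sum of the weights $\eta(1-\eta)^{K-1-k}/B$ over all occurrences of the index $i$. For $B=\infty$, the $c_i$ are all equal.

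Since $|S|\le2$, the two Gaussians are at total variation distance at least $c|S|$. Khintchine's inequality bounds $\mathbb E[|S|\mid\text{batches}]$ below by a constant multiple of $(\sum_ic_i^2)^{1/2}$. Finally, $\sum_ic_i\ge1-1/e$ and the weights are nonnegative, so
$$\sum_ic_i^2\ge\max\Big\{\frac{(1-1/e)^2}n,\ \frac{\eta^2}B\sum_{k<K}(1-\eta)^{2k}\Big\}\ge c\Big(\frac1n+\frac\eta B\Big).$$

*Part 2.* Let $D_k=X_k-X_k'$ and $q=\sup_k\mathbb P(D_k\ne0)$. By part 1 we may assume that $n/B$ exceeds a large constant. We may also assume that $q$ is below a small constant.

In this example, $e_k$ and $\bar e$ do not depend on $x$. Given the past and the batch, a memoryless generator gives $D_{k+1}$ the mean $(1-\eta)D_k-\eta e_k$. Apply Jensen's inequality, averaging also over the batch when $D_k\ne0$:
$$\mathbb E|D_{k+1}|\ge(1-\eta)\mathbb E|D_k|+\eta\big(\mathbb E[|e_k|\mathbf 1\{D_k=0\}]-\mathbb E|\bar e|\big).$$
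We have $\mathbb E|e_k|\ge c/\sqrt B$, $\|e_k\|_2\le2/\sqrt B$ and $\mathbb E|\bar e|\le\sqrt{2/n}$. By Cauchy–Schwarz, the term in parentheses is at least $c/\sqrt B$. Thus $\liminf_k\mathbb E|D_k|\ge c/\sqrt B$.

Both runs have uniformly sub-Gaussian tails, so $\mathbb E|D_k|\le Cq\sqrt{\log(e/q)}$. The claim follows. ∎

## E. Failure of additive noise

**Proof of Theorem 6.1.** We work in the original units. Let $U(x)=\prod_i\cos x_i$, so that $\Delta U=-8U$. Let $\alpha=a\bar Z$ and $\alpha'=a\bar Z'$, where $\bar Z,\bar Z'$ are the sample means, and put $\epsilon=|\bar Z-\bar Z'|\le1$. The difference $u_k=X_k'-X_k$ obeys
$$u_{k+1}=(1-\eta a^4)u_k-\eta\,\Gamma(X_k,u_k),\qquad\Gamma(x,u)=\alpha'\nabla U(x+u)-\alpha\nabla U(x).$$
In particular, $|u_k|\le Ca^{-3}$.

*Step 1: a moment bound.* Put $Y_k=X_k-\frac\alpha8\nabla U(X_k)$. Since $\Delta\nabla U=-8\nabla U$, the terms of order $a$ cancel, and
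$$\mathbb E[Y_{k+1}-Y_k\mid X_k]=-\eta a^4X_k+O\big(\eta a^2+\eta a^5|X_k|\big).$$
The conditional variance is $O(\eta)$. For small $a$, this gives $\mathbb E|Y_{k+1}|^2\le(1-\eta a^4/2)\mathbb E|Y_k|^2+C\eta$. Hence $\mathbb E|X_k|\le Ca^{-2}$, and likewise for $X_k'$.

*Step 2: averaging.* Put
$$\varrho=\sqrt{|u|^2+\epsilon^2},\qquad\bar\varrho=\min(1,\varrho),\qquad\phi(u)=\log\varrho,\qquad\mathcal A=\alpha\nabla U(x)\cdot\nabla_x+\Gamma\cdot\nabla_u.$$
Say that $G(x,u)$ has *size $t$* if it is a trigonometric polynomial in $x$ of bounded degree and $|\partial_u^jG|\le C_jt\,\bar\varrho^{-j}$ for all $j\ge0$, with absolute constants $C_j$.

We have $|\partial_u^j\Gamma|\le C_ja\,\bar\varrho^{1-j}$ for $j\ge0$, and $|\partial_u^j\phi|\le C_j\varrho^{-j}$ for $j\ge1$. So $\mathcal A$ multiplies sizes by $a$. The function $G_1=\mathcal A\phi$ has size $a$, and $G_2=\mathcal AG_1$ has size $a^2$.

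Write $\langle G\rangle=\frac1K\sum_{k<K}\mathbb EG(X_k,u_k)$, where the expectation includes the data. One step moves $u$ by at most $C\eta a\bar\varrho$. For $G$ of size $t$, Taylor's formula shows that the conditional mean increment of $G(X_k,u_k)$, divided by $\eta$, is
$$\Delta_xG-\mathcal AG+O\big(t\eta+ta^4(1+|X_k|+|u_k|)\big).$$
Summing over $k$, and using Step 1 and $\eta K\ge a^{-3}$, we get
$$\langle\Delta_xG-\mathcal AG\rangle=O(ta^2).\tag{10}$$

For $\phi$, the increment divided by $\eta$ is $-G_1+O(\eta+a^4)$. The density of $\bar Z-\bar Z'$ is at most $n$, so $\mathbb E|\phi(u_k)|\le C\log(2n/a)$. Summation therefore gives $\langle G_1\rangle=O(a^3)$. Since $\Delta_xG_1=-8G_1$, identity (10) gives $\langle G_2\rangle=O(a^3)$.

Let $\overline{G_2}(u)$ be the average of $G_2$ over $x\in[0,2\pi]^8$. The function $H=\Delta_x^{-1}(G_2-\overline{G_2})$ has size $a^2$, so $\mathcal AH=O(a^3)$. Applying (10) to $H$ yields
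$$\langle\overline{G_2}\rangle=O(a^3).\tag{11}$$

*Step 3: positivity.* We have $G_2=\nabla^2\phi[\Gamma,\Gamma]+\nabla\phi\cdot\mathcal A\Gamma$. Direct differentiation gives
$$\mathcal A\Gamma=\tfrac12\nabla_x\big(\alpha'^2|\nabla U(x+u)|^2-\alpha^2|\nabla U(x)|^2\big),$$
whose average over $x$ is zero. Expand $U(x)=2^{-8}\sum_{s\in\{\pm1\}^8}e^{i\langle s,x\rangle}$. Parseval's identity gives
$$\overline{\Gamma\Gamma^\top}=2^{-8}\big[a^2\epsilon^2I+2\alpha\alpha'(I+\nabla^2U(u))\big].$$

The diagonal entries of $I+\nabla^2U(u)$ equal $1-U(u)$. The off-diagonal entries are $\sin u_i\sin u_j\prod_{l\ne i,j}\cos u_l$. To bound them, let $T$ be a sum of independent Bernoulli variables with means $\sin^2u_i$. The squared Frobenius norm of the off-diagonal part is
$$2\,\mathbb P(T=2)\le2\,\mathbb P(T\ge1)^2=2(1-U^2)^2\le8(1-U)^2.$$
The first inequality follows by conditioning on the position of the first success.

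So $I+\nabla^2U$ has trace $8(1-U)$ and operator norm at most $(1+2\sqrt2)(1-U)$. Since $\nabla^2\phi=\varrho^{-2}(I-2uu^\top/\varrho^2)$ and $\alpha\alpha'\ge a^2$,
$$\overline{G_2}(u)\ge2^{-8}a^2\varrho^{-2}\big[6\epsilon^2+2(6-4\sqrt2)(1-U(u))\big].$$
Because $6>4\sqrt2$, the right side is nonnegative everywhere. For $|u|\le1$ we have $1-U(u)\ge|u|^2/4$, so it is at least $ca^2$ there. Together with (11), this gives
$$ca^2\,\langle\mathbf 1\{|u|\le1\}\rangle\le Ca^3.\qquad∎$$
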